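# Greedy Derivations with Memory Characterize Chases of Finite Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy derivations are a proof-theoretic reason for a chase to have finite treewidth. We show that they are the only reason, once a rule application may cite a bounded number of earlier atoms. Consider a knowledge base whose existential rules are single-piece, which is a normal form under logical equivalence. Some derivation of finite treewidth produces a model of it if and only if some greedy derivation with bounded memory does; the bound depends on the knowledge base. This covers the oblivious, Skolem, and restricted chase under every fair strategy. The property is semi-decidable, and each such knowledge base is effectively query-equivalent to one with linear rules. In contrast, merely having a universal model of finite treewidth is $\Pi^0_2$-hard, so it has no finite certificates. An equivalent linear knowledge base still exists if the universal model is tree-shaped and the rules are connected, constant-free, and at most binary.

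## 1 Introduction

A knowledge base $\mathcal K=(\mathcal D,\mathcal R)$ consists of a database $\mathcal D$ and a finite set $\mathcal R$ of existential rules. Whether $\mathcal K$ entails a Boolean conjunctive query (BCQ) is undecidable in general [6]. One of the broadest conditions restoring decidability is that $\mathcal K$ has a universal model of finite treewidth [1,4]. Usually this model is the result of some variant of the chase. The condition gives rise to the *bounded-treewidth sets* (**bts**), but it does not say how a tree decomposition is to be found.

The *greedy bounded-treewidth sets* (**gbts**) [3,16] answer that question by restricting derivations. Each rule application must take its frontier nulls from a single earlier application, so a decomposition grows along with the derivation. Lyon and Rudolph [11] studied this condition through derivation graphs and proposed a weak variant, **wgbts**, which only asks for the existence of greedy derivations. Their wider aim was to explain decidability by the shape of proofs. Both classes miss very simple knowledge bases of treewidth two (Example 1). It is therefore natural to ask how much of finite treewidth such an explanation can reach.

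We show that it reaches all chases that never delete atoms, and that it does not reach all universal models (Table 1). Our contributions are as follows.

1. We define *$m$-greedy* derivations, in which each step may cite $m$ existing atoms. For single-piece rules, we prove that some derivation of finite treewidth yields a model exactly when some $m$-greedy derivation does, for some $m$ (Theorem 1).
2. We give a procedure that halts exactly on these knowledge bases. It returns $m$ and a linear knowledge base entailing the same BCQs. Treewidth alone does not bound $m$ (Proposition 1).
3. We prove that having a universal model of finite treewidth is $\Pi^0_2$-hard (Theorem 2). Hence some knowledge base with a universal model of treewidth two is not logically equivalent to any knowledge base covered by item 1.
4. We characterize finitely universal models of bounded treewidth by finite derivations (Proposition 2). For connected, constant-free rules of arity at most two, we prove that a tree-shaped universal model can be chosen regular, whatever the treewidth of the chase (Theorem 3).

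| $\mathcal K$ has a … of finite treewidth | Characterization | Recognition |
|---|---|---|
| complete derivation (single-piece rules) | Theorem 1 | semi-decidable |
| universal model | none with finite certificates | $\Pi^0_2$-hard |
| finitely universal model | Proposition 2 | $\Pi^0_2$-hard, in $\Sigma^0_3$ |

*Table 1. Each property is strictly weaker than the one above it, by Corollary 3 and by [2].*

Passing from finite treewidth to regular structures through Rabin's theorem is classical [7], and Courcelle's work already underlies the decidability of **bts** [4]. We apply the method to derivations and turn regularity into a greedy order of rule applications. Baget, Mugnier, and Rudolph [2] showed that the treewidth of universal models and that of core chase sequences are independent. Larroque and Manière [10] showed that **bts** membership stays undecidable inside a class with decidable entailment. Our reduction uses an absorbing element, as in their flooding and in the brakes of [9]. Theorem 3 is in the spirit of the finiteness of cone types for context-free graphs [12] and tree-like inverse monoids [8]. Those graphs are deterministic, whereas witnesses of existential rules need not be unique.

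Section 2 fixes notation. Section 3 treats derivations and Section 4 treats universal models. Section 5 concludes. All proofs not given in the text are in the appendix.

## 2 Preliminaries

**Syntax.** Terms are constants, nulls, or variables. An *instance* is a set of atoms over constants and nulls, and a *database* is a finite set of atoms over constants. We write $\mathbf{Nul}(\mathcal X)$ for the nulls of $\mathcal X$. Homomorphisms fix constants. A *rule* $\rho$ has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, where the body $\varphi$ and the head $\psi$ are non-empty conjunctions of atoms that may contain constants. The tuple $\mathbf y$ of shared variables is the *frontier*. The rule is *Datalog* if $\mathbf z$ is empty, and *linear* if $\varphi$ is one atom. For a knowledge base (KB) $\mathcal K$, we write $C$ for its constants and $\Sigma$ for its predicates.

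**Models.** A *model* of $\mathcal K=(\mathcal D,\mathcal R)$ is an instance that contains $\mathcal D$ and satisfies $\mathcal R$. A model is *universal* if it maps homomorphically into every model. It is *finitely universal* if each of its finite subsets does. In both cases it satisfies exactly the BCQs entailed by $\mathcal K$.

**Derivations.** A *derivation* is a finite or infinite sequence
$$\delta=\mathcal I_0,(\rho_1,h_1,\mathcal I_1),(\rho_2,h_2,\mathcal I_2),\dots$$
with $\mathcal I_0=\mathcal D$, where $h_i$ maps the body of $\rho_i\in\mathcal R$ into $\mathcal I_{i-1}$ and $\mathcal I_i=\mathcal I_{i-1}\cup\overline h_i(\mathit{head}(\rho_i))$. Here $\overline h_i$ extends $h_i$ by distinct fresh nulls, which are *born* at step $i$. The instances $\mathcal I_i$ are called *derivable*, and their union is the *result* of $\delta$.

We call $\delta$ *complete* if its result is a model, which is then universal. All fair oblivious, Skolem, and restricted chase sequences are complete. The *Skolem chase* applies each rule once for each image of its frontier, and its result is unique up to renaming nulls.

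**Pieces.** A rule is *single-piece* if its head is one atom without existential variables, or if every head atom contains an existential variable and these variables are connected through head atoms. Splitting heads into pieces gives a logically equivalent rule set. It turns each step of a derivation into several steps that add the same atoms.

**Treewidth.** A *tree decomposition* of an instance assigns a bag of terms to each node of a tree. The terms of every atom must lie together in some bag, and the nodes containing any given term must be connected. The *treewidth* is the least $k$ for which there is a decomposition with at most $k+1$ terms per bag. An instance has treewidth at most $k$ if all its finite subsets do [19]. The treewidth of a derivation is that of its result.

**Automata.** We use two results on monadic second-order logic (MSO).

- The MSO-definable sets of finite labelled binary trees are effectively recognized by deterministic bottom-up automata [18].
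- It is decidable whether an MSO sentence holds in some labelling of the infinite binary tree. If it does, one can compute a *regular* such labelling, that is, one with finitely many distinct subtrees [15].

## 3 Greediness with Memory

A greedy step passes on only the nulls that occur in its head. We allow it to pass on a bounded number of others.

**Definition 1 ($m$-Greedy Derivation).** A derivation is *$m$-greedy* if one can choose, for each step $i$, a set $M_i\subseteq\mathcal I_{i-1}$ of at most $m$ *cited* atoms with the following property. Put
$$B_i=\mathbf{Nul}\big(\overline h_i(\mathit{head}(\rho_i))\cup M_i\big).$$
Then $B_i\cap\mathbf{Nul}(\mathcal I_{i-1})$ is empty or is contained in $B_j$ for some $j<i$.

For $m=0$ this is the usual notion of a greedy derivation [3,11]. Memory can also be written into the rules. Let $\mathcal R^{[m]}$ consist of all rules
$$\varphi\wedge\alpha_1\wedge\dots\wedge\alpha_\ell\ \to\ \exists\mathbf z\,(\psi\wedge\alpha_1\wedge\dots\wedge\alpha_\ell),\qquad 0\le\ell\le m,$$
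where $\varphi\to\exists\mathbf z\,\psi$ is in $\mathcal R$ and the $\alpha_i$ are $\Sigma$-atoms over distinct fresh variables. Up to renaming, $\mathcal R^{[m]}$ is finite. It is logically equivalent to $\mathcal R$, and its greedy derivations are the $m$-greedy derivations of $\mathcal R$.

*Example 1.* Take $\mathcal D=\{p(a)\}$ and the rules
$$p(x)\to\exists y\,(e(x,y)\wedge p(y)),\qquad e(x,y)\wedge e(y,z)\to f(x,z).$$
The Skolem chase is a path $a,x_1,x_2,\dots$ with chords $f(x_i,x_{i+2})$, and it has treewidth two. No complete derivation is greedy, since the first chord between two nulls joins nulls that share no earlier head. However, if the step creating $x_{i+2}$ cites $e(x_i,x_{i+1})$, the derivation is $1$-greedy.

As in the case $m=0$, a decomposition can be read off the derivation.

**Lemma 1.** *Let $\delta$ be $m$-greedy. Make step $i$ a child of the step $j$ from Definition 1, or of a root with bag $C$ if $B_i\cap\mathbf{Nul}(\mathcal I_{i-1})=\emptyset$. The bags $B_i\cup C$ then form a tree decomposition of the result, of width bounded in terms of $\mathcal K$ and $m$. The topmost node containing a null is the step at which it is born.*

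*Proof.* The root covers $\mathcal D$, and node $i$ covers the atoms added at step $i$. A null of $B_i$ is either born at step $i$ or lies in the parent bag. The size of $B_i$ is at most the number of head variables of $\rho_i$ plus $m$ times the maximal arity. ∎

Our main result is a converse.

**Theorem 1.** *For a KB $(\mathcal D,\mathcal R)$ with single-piece rules, the following are equivalent:*

1. *it has a complete derivation of finite treewidth;*
2. *it has a complete $m$-greedy derivation for some $m$;*
3. *$(\mathcal D,\mathcal R^{[m]})$ has a complete greedy derivation for some $m$.*

*If its Skolem chase has finite treewidth, then the Skolem chase is itself the result of an $m$-greedy derivation for some $m$.*

For arbitrary rules, condition 1 survives splitting into pieces. So every KB with a complete derivation of finite treewidth is logically equivalent, over the same signature, to one with a complete greedy derivation.

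The difficulty is that a tree decomposition need not follow the order in which nulls are born. A null near the root may depend on nulls arbitrarily far below it. Moreover, rule bodies may be matched anywhere, so the full dependency graph of a derivation need not have finite treewidth.

The proof has three steps. First, we record only the birth of each null and leave body matches implicit. Such records have finite treewidth, and their correctness is expressible in MSO, so a regular record exists. Second, we show that a regular record has *bounded lag*: everything at depth $n$ can be derived without going below depth $n+c$. Third, we replay the record level by level. Each connected set of unborn nulls then has boundedly many neighbours that are already born, and these are the nulls that have to be remembered.

Every step of the construction is effective.

**Corollary 1.** *There is an algorithm that, given a KB $\mathcal K$ with single-piece rules, halts exactly if $\mathcal K$ satisfies the conditions of Theorem 1. It then returns a suitable $m$, and a KB with linear rules over additional predicates that entails the same BCQs over $\Sigma$.*

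The certificate found by the algorithm is a finite description of a possibly infinite model. Finite countermodels could not take its place in query answering, since even **gbts** is not finitely controllable [13].

For the Skolem chase, greediness with memory also marks the limit of decidable model checking. By *guarded second-order logic* we mean the logic with quantifiers over terms, sets of terms, and sets of atoms.

**Corollary 2.** *For a KB with single-piece rules, the Skolem chase has a decidable guarded second-order theory if and only if it is the result of an $m$-greedy derivation for some $m$.*

Theorem 1 is not a fact about tree decompositions alone, because the required memory cannot be bounded in terms of treewidth.

**Proposition 1.** *For each $h\ge1$ there is a KB with single-piece rules whose Skolem chase has treewidth at most three, but which has no complete $m$-greedy derivation with $m<(h-1)/2$.*

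*Remark 1.* The class **wgbts** requires *every* derivable instance to have a greedy derivation. This is a strong demand, since rules may be reapplied with fresh nulls. For example, the set $\mathcal R_2$ proposed as a member in [11] derives instances containing $K_{n,n}$ for every $n$: apply its rules $\rho_1$ and $\rho_2$ each $n$ times, then $\rho_4$ to all pairs. By Lemma 1 it is therefore not in **wgbts** when each application must create fresh nulls. Its Skolem chase is finite, so Theorem 1 covers it after splitting. None of our proofs relies on the theorems of [11].

## 4 Universal Models

A universal model can be much simpler than every derivation, because parts of a derivation may fold away after they have been used. We show that an arbitrary computation can be hidden in this way at every element of an infinite path.

**Theorem 2.** *From a counter machine $M$ one can compute a KB $\mathcal K_M$ with the following properties.*

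1. *If $M$ halts on every input, then $\mathcal K_M$ has a universal model of treewidth two.*
2. *Otherwise, $\mathcal K_M$ has no finitely universal model of finite treewidth.*

*Hence it is $\Pi^0_2$-hard whether a KB has a universal, or a finitely universal, model of finite treewidth.*

In particular, no system of finite, effectively checkable certificates recognizes these KBs. Comparison with Corollary 1 shows that adding entailed rules cannot close the gap.

**Corollary 3.** *Some KB has a universal model of treewidth two although no logically equivalent KB has a complete derivation of finite treewidth.*

*Proof.* Logical equivalence is semi-decidable. By splitting into pieces and Corollary 1, so is the property of being equivalent to a KB with a complete derivation of finite treewidth. If $M$ is not total, then $\mathcal K_M$ lacks this property by Theorem 2. If $\mathcal K_M$ had it for every total $M$, totality would be semi-decidable, which it is not. ∎

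Finitely universal models do admit a characterization by finite derivations, with one more alternation of quantifiers. The proof uses the idea of collapsing instances as far as possible, which also underlies the stable chase [5].

**Proposition 2.** *A KB has a finitely universal model of treewidth at most $k$ if and only if every derivable instance maps homomorphically into a subset of treewidth at most $k$ of some derivable instance.*

Thus having such a model for some $k$ is a $\Sigma^0_3$ property. By Lemma 1, it holds whenever the $m$-greedy derivations, for one fixed $m$, prove all entailed BCQs. None of these derivations has to be complete.

The model in Theorem 2(1) is regular, even though no equivalent KB need derive it with finite treewidth. We prove that such regularity is forced for tree-shaped models.

An instance is *tree-shaped* if each null has a *parent* term, following parents always leads to a constant, and every atom with two distinct terms either contains only constants or joins a null to its parent. A single-piece rule is *connected* if its frontier is non-empty and the variables of its body are connected through body atoms.

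**Theorem 3.** *Let $\mathcal K$ have only unary and binary predicates, and let its rules be connected and constant-free. Every tree-shaped finitely universal model of $\mathcal K$ contains a finitely branching model with finitely many subtrees up to isomorphism. Consequently, if $\mathcal K$ has such a model, it entails the same BCQs over $\Sigma$ as a KB with linear rules.*

The theorem makes no assumption about derivations. Its proof prunes redundant witnesses and then exchanges two subtrees that look alike near their roots. Universality gives homomorphisms in both directions, and the pruning forces them to be inverse to each other on these subtrees.

## 5 Conclusion

For single-piece rules, greediness with bounded memory characterizes the KBs that have a chase of finite treewidth, for any chase variant that only adds atoms, in the sense of Theorem 1. The characterization comes with finite certificates and with a translation into linear rules. For treewidth defined through universal models, no such certificates exist.

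We have not settled whether *every* KB with a finitely universal model of finite treewidth entails the same BCQs as a linear KB over additional predicates. We conjecture that it does. Theorem 3 proves only the tree-shaped case, under its restrictions on the rules. At larger width, a witness that looks redundant locally may be needed far away, so our pruning argument does not apply. It also remains to determine how fast the memory in Theorem 1 must grow with the size of the KB and the treewidth.

## A Proofs for Section 3

Fix $\mathcal K=(\mathcal D,\mathcal R)$ with single-piece rules. For each non-Datalog rule $\rho=\varphi\to\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, take a new predicate $b_\rho$ of arity $|\mathbf y|+|\mathbf z|$. We call its last $|\mathbf z|$ positions *birth positions*. The *record* of a derivation is its result together with the *birth atom* $b_{\rho_i}(\overline h_i(\mathbf y),\overline h_i(\mathbf z))$ of each non-Datalog step $i$.

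For an instance $\mathcal X$ over the extended signature, let $\mathrm{Der}(\mathcal X)$ be the least set that contains $\mathcal D$ and satisfies the following, whenever $h$ maps the body of $\rho\in\mathcal R$ into $\mathrm{Der}(\mathcal X)$.

- **(D1)** If $\rho$ is Datalog and $h(\psi)\subseteq\mathcal X$, then $h(\psi)\subseteq\mathrm{Der}(\mathcal X)$.
- **(D2)** If $\rho$ is not Datalog and $\mathcal X$ contains $b_\rho(h(\mathbf y),\mathbf t)$ and all atoms of $\psi(h(\mathbf y),\mathbf t)$, then so does $\mathrm{Der}(\mathcal X)$.

The operator $\mathrm{Der}$ is monotone. Every atom of $\mathrm{Der}(\mathcal X)$ lies in $\mathrm{Der}(\mathcal Y)$ for some finite $\mathcal Y\subseteq\mathcal X$.

**Definition 2 (Certificate).** An instance $\mathcal X$ is a *certificate* if:

- **(C1)** its $\Sigma$-atoms form a model of $\mathcal K$;
- **(C2)** birth positions hold only nulls, and every null occurs in exactly one birth position of exactly one birth atom;
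- **(C3)** $\mathcal X=\mathrm{Der}(\mathcal X)$.

The record of a complete derivation is a certificate.

**Lemma 2.** *If a derivation has treewidth at most $k$, then its record has a tree decomposition with at most $(k+1)\eta$ nulls per bag, where $\eta$ is the maximal number of variables in a head.*

*Proof.* Take a decomposition of the result of width at most $k$, and let $T_z$ be the set of nodes whose bags contain the null $z$. In every bag, replace each null $z$ by all nulls of the atom in which $z$ has a birth position. These include $z$. Every atom of the record is now covered, and the size bound holds.

It remains to check connectedness for a null $t$. Its new set of nodes is the union of the sets $S_\beta$, over all birth atoms $\beta$ containing $t$, where $S_\beta$ is the union of the $T_z$ with $z$ born in $\beta$. Each $S_\beta$ is connected, because the rule is single-piece. Each $S_\beta$ meets $T_t$, because $t$ is born in $\beta$ or shares a head atom with a null born in $\beta$. The set $S_\beta$ of the birth atom of $t$ contains $T_t$. So the union is connected. ∎

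**Codes.** A *$w$-code* $\Gamma$ labels each node of $\{0,1\}^*$ with three items:

- a set of *occupied slots* among $1,\dots,w$;
- a subset of *inherited* slots, which must be occupied at the parent and is empty at the root;
- a set of *listed* atoms over the occupied slots and $C$.

The code describes an instance as follows. Its nulls are the pairs of a node and an occupied slot, where an inherited slot is identified with the same slot at the parent. Its atoms are the listed ones. The nulls at a node form its *bag*, and the *depth* of a null is the least depth of a bag containing it.

Every countable instance over $C$ and nulls that has a decomposition with at most $w$ nulls per bag has a $w$-code. To obtain it, root the decomposition, make it binary by duplicating bags, pad it with empty labels, and assign slots from the top down.

Two pairs denote the same null exactly when they have the same slot and this slot is inherited at all nodes of the connecting path except its topmost one. This is an MSO condition. A set of atoms can be represented by one set of nodes for each of the finitely many atoms over slots and $C$. Hence quantification over terms, sets of terms, and sets of atoms translates into MSO over the code. Since $\mathrm{Der}$ is a least fixpoint, it is MSO-definable as well. The same applies to finite prefixes of codes.

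We can therefore compute an MSO sentence $\Phi_w$ that holds in exactly the $w$-codes of certificates. In (C2), it quantifies over all nulls of the code.

**Lemma 3 (Bounded Lag).** *Let $\Gamma$ be a regular code satisfying $\Phi_w$. Let $\mathcal X$ be its certificate, and let $\mathcal X_n$ be the set of atoms listed at depth at most $n$. One can compute $c$ such that, for every $n$, the set $\mathrm{Der}(\mathcal X_{n+c})$ contains $\mathcal X_n$ and mentions every null of depth at most $n$.*

*Proof.* Consider a finite prefix $P$ of a code with one marked node $u$, and let $\mathcal X_P$ be the set of atoms listed in $P$. Call $(P,u)$ *good* if $\mathrm{Der}(\mathcal X_P)$ contains all atoms listed at $u$ and mentions all nulls in the bag of $u$. This is an MSO property, so it is recognized by a deterministic bottom-up automaton $\mathcal A$.

For each of the finitely many distinct subtrees $\sigma$ of $\Gamma$, consider the states that $\mathcal A$ reaches on non-empty finite unmarked prefixes of $\sigma$. For each such state $q$, fix one prefix $P_{\sigma,q}$ reaching it. These prefixes can be computed by a fixpoint iteration over the finitely many pairs $(\sigma,q)$. Let $c$ exceed all their heights.

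Let $u$ have depth at most $n$. By (C2) and (C3), there is a finite prefix $P$ of $\Gamma$ with $(P,u)$ good. For every node $v\in P$ of depth $n+1$, replace the part of $P$ rooted at $v$ by $P_{\sigma,q}$. Here $\sigma$ is the subtree of $\Gamma$ at $v$, and $q$ is the state of $\mathcal A$ at $v$.

The result $P'$ is again a prefix of $\Gamma$, and it has depth at most $n+c$. The run of $\mathcal A$ above depth $n+1$ is unchanged, so $(P',u)$ is good. The claim follows by monotonicity of $\mathrm{Der}$. ∎

**Lemma 4 (Greedy Replay).** *In the situation of Lemma 3, $\mathcal X$ is the record of an $m$-greedy derivation with $m=w\,2^{c+1}$.*

*Proof.* We first construct the derivation, in stages $s=0,1,\dots$. Stage $s$ extends the current record to the finite set $\mathrm{Der}(\mathcal X_s)$. It does so by applying (D1) and (D2) one at a time, as long as they add something new.

Each application is a legal step. For (D1) this is clear. An application of (D2) adds something only if its birth atom is absent. The current set is a record, so it contains the birth atom of each of its nulls. By (C2), the nulls $\mathbf t$ are therefore distinct and fresh. By Lemma 3, the record of the whole derivation is $\mathcal X$.

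Let $G$ be the graph on $\mathbf{Nul}(\mathcal X)$ in which two nulls are adjacent if they share an atom of $\mathcal X$, birth atoms included. For a non-Datalog step $i$, define:

- $N_i$, the set of nulls born at step $i$, which is a clique of $G$;
- $H_i$, the component of $G-\mathbf{Nul}(\mathcal I_{i-1})$ that contains $N_i$;
- $O_i$, the set of nulls of $\mathcal I_{i-1}$ adjacent to $H_i$.

*Size of $O_i$.* Let step $i$ belong to stage $s$, and put $n=\max(0,s-c)$. By Lemma 3, all nulls of $H_i$ have depth at least $n$. All nulls of $O_i$ have depth at most $s\le n+c$.

As $H_i$ is connected, the nodes whose bags meet $H_i$ form a connected set. They therefore lie in the subtree of a single node $u$ of depth $n$. A null of $O_i$ occurs in a bag of this subtree. Since its depth is at most $n+c$, it occurs in such a bag at distance at most $c$ from $u$. Thus $|O_i|\le w\,2^{c+1}$.

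*Nesting.* Suppose $O_i\neq\emptyset$. Let $y$ be a youngest null of $O_i$, born at step $j<i$. The set $H_i\cup\{y\}$ is connected, avoids $\mathbf{Nul}(\mathcal I_{j-1})$, and meets $N_j$. So it is contained in $H_j$. Each null of $O_i$ is either born at step $j$, or is older and adjacent to $H_j$. Hence
$$O_i\subseteq O_j\cup N_j.\tag{1}$$

*Cited atoms.* For every null $z$, fix an atom $\alpha(z)$ that contains $z$ and belongs to the head image of the step at which $z$ is born. For a non-Datalog step $i$, put $M_i=\{\alpha(z):z\in O_i\}$. Then $M_i\subseteq\mathcal I_{i-1}$ and $|M_i|\le m$. For every $z\in O_i\cup N_i$, the atom $\alpha(z)$ belongs to $M_i$ or to the head image of step $i$. In particular, $O_i\cup N_i\subseteq B_i$.

The older nulls in the head image of step $i$ share its birth atom with $N_i$, so they lie in $O_i$. Hence $B_i\cap\mathbf{Nul}(\mathcal I_{i-1})=\mathbf{Nul}(M_i)$. This set is empty if $O_i$ is empty. Otherwise it is contained in $B_j$, by (1) and the previous paragraph applied to step $j$.

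For a Datalog step $i$, put $M_i=\emptyset$. The nulls of its single head atom form a clique of $G$. If there are any, let $j<i$ be the birth step of a youngest one. The whole clique then lies in $O_j\cup N_j\subseteq B_j$. ∎

**Proof of Theorem 1.** Conditions 2 and 3 are equivalent by the definition of $\mathcal R^{[m]}$. Condition 2 implies condition 1 by Lemma 1.

Assume condition 1. By Lemma 2, some $\Phi_w$ is satisfiable, so by Rabin's theorem it has a regular model. Lemma 4 gives an $m$-greedy derivation, and this derivation is complete by (C1).

For the last claim, add to $\Phi_w$ the following first-order condition:

- **(C4)** for each non-Datalog rule $\rho$ and each match $h$ of its body, there is exactly one birth atom of the form $b_\rho(h(\mathbf y),\mathbf t)$.

The record of the Skolem chase satisfies (C4), so the extended sentence is satisfiable for some $w$. The derivation obtained from a regular model of it applies each non-Datalog rule exactly once per frontier image. Its result is also closed under the Datalog rules. It is therefore the Skolem chase, up to renaming nulls. ∎

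**Proof of Corollary 1.** Test $\Phi_1,\Phi_2,\dots$ for satisfiability. By the proof of Theorem 1, one of them is satisfiable exactly if the conditions of the theorem hold. In that case, compute a regular model $\Gamma$, and obtain $m$ from Lemmas 3 and 4.

For each distinct subtree $\sigma$ of $\Gamma$, take a new predicate $p_\sigma$ whose arguments are the slots inherited at the root of $\sigma$. Let $\sigma_0,\sigma_1$ be the immediate subtrees of $\sigma$. Reading slots as variables, form the linear rule with body $p_\sigma$ whose head consists of the $\Sigma$-atoms listed at the root of $\sigma$ and the atoms for $p_{\sigma_0}$ and $p_{\sigma_1}$. The slots that are not inherited are existentially quantified. Take the nullary atom $p_\Gamma$ as the database.

Applying one rule for each node of $\Gamma$, level by level, is a complete derivation of this linear KB. Its $\Sigma$-atoms are those of the certificate, and these form a universal model of $\mathcal K$ by Lemma 4. So both KBs entail the same BCQs over $\Sigma$. ∎

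**Proof of Corollary 2.** If the Skolem chase is the result of an $m$-greedy derivation, it has finite treewidth by Lemma 1. The proof of Theorem 1 then gives a regular code for it. Guarded second-order sentences translate into MSO sentences over this code, and the MSO theory of a regular tree is decidable [15].

Conversely, join two terms by an edge if they share an atom. Sets of such edges can be represented by tuples of sets of atoms. By Seese's theorem [17], a graph whose MSO theory with edge-set quantifiers is decidable has finite treewidth. So the Skolem chase has finite treewidth, and Theorem 1 applies. ∎

**Proof of Proposition 1.** Take $\mathcal D=\{p_0(a)\}$ and, for $0\le i<h$, the rules
$$p_i(x)\to\exists y\,(\ell(x,y)\wedge p_{i+1}(y)),\qquad p_i(x)\to\exists y\,(r(x,y)\wedge p_{i+1}(y)),$$
together with
$$p_h(x)\to\exists u\,c(x,u),$$
$$\ell(x,y)\wedge r(x,z)\wedge c(y,v)\wedge c(z,v')\to\exists u\,(c(x,u)\wedge e(u,v)\wedge e(u,v')).$$
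The Skolem chase consists of a complete binary tree and a copy of it, with each node joined to its copy. It has treewidth at most three: use a bag for each tree node with its copy, and a bag for each tree edge with its copy.

A complete derivation contains some atom $c(a,u)$. Following $e$-atoms from $u$ gives a complete binary tree $T$ of height $h$, in which every node is younger than its children. Its nodes are distinct nulls, since they are copies of distinct terms.

We now use the pebbling argument of [14]. Let the youngest leaf of $T$ be born at step $i$, and let $H$ be the set of nodes of $T$ not born before step $i$. Then $H$ is connected and contains the path from this leaf to the root. Each of the $h$ subtrees hanging off the path contains an older null adjacent to $H$.

Suppose the derivation is $m$-greedy, and consider the decomposition of Lemma 1. The nodes whose bags meet $H$ form a subtree. Its topmost node is $i$, since indices increase downward. Each of the $h$ older neighbours occurs in this subtree and is born outside it, so it belongs to $B_i$. Thus $h+1\le|B_i|\le2+2m$. ∎

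## B Proofs for Section 4

**Proof of Theorem 2.** Let $M$ have $d$ counters, initial state $q_0$, and halting state $q_f$. The input is placed in the first counter, and the others start at zero. We use each state as a $d$-ary predicate. With constants $a$ and $t$, let
$$\mathcal D=\{\mathit{first}(a),\mathit{on}(a),\mathit{zero}(t),s(t,t),\mathit{lt}(t,t)\}\cup\{q(t,\dots,t):q\text{ a state}\}.$$
The rules are:
$$\begin{aligned}
\mathit{on}(x)&\to\exists z\,(\mathit{at}(z,x)\wedge\mathit{zero}(z)\wedge\mathit{back}(z,z,x)),\\
\mathit{at}(z,x)&\to\exists z'\,(s(z,z')\wedge\mathit{at}(z',x)),\\
s(z,z')&\to\mathit{lt}(z,z'),\\
\mathit{lt}(z,z')\wedge\mathit{lt}(z',z'')&\to\mathit{lt}(z,z''),\\
\mathit{back}(z_0,z,x)\wedge s(z,z')\wedge\mathit{next}(x',x)&\to\mathit{back}(z_0,z',x'),\\
\mathit{back}(z_0,z,x)\wedge\mathit{first}(x)&\to q_0(z,z_0,\dots,z_0),\\
q_f(\mathbf u)\wedge\mathit{at}(u_1,x)&\to\exists x'\,(\mathit{at}(t,x)\wedge\mathit{back}(t,t,x)\wedge\mathit{next}(x,x')\wedge\mathit{on}(x')).
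\end{aligned}$$
An instruction that increments counter $j$ and moves from $q$ to $q'$ contributes
$$q(\mathbf u)\wedge s(u_j,v)\to q'(\mathbf u[j:=v]).$$
An instruction that moves from $q$ to $q'$ if counter $j$ is zero, and otherwise decrements it and moves to $q''$, contributes
$$q(\mathbf u)\wedge\mathit{zero}(u_j)\to q'(\mathbf u),\qquad q(\mathbf u)\wedge s(v,u_j)\to q''(\mathbf u[j:=v]).$$

Put $x_0=a$, take nulls $x_1,x_2,\dots$, and let
$$\mathcal U_n=\mathcal D\cup\{\mathit{next}(x_i,x_{i+1}),\ \mathit{on}(x_{i+1}),\ \mathit{at}(t,x_i),\ \mathit{back}(t,t,x_i):i<n\}.$$
Let $\mathcal W_n$ consist of the following atoms over further nulls $z_0,z_1,\dots$:

- $\mathit{zero}(z_0)$, and $\mathit{at}(z_i,x_n)$, $s(z_i,z_{i+1})$, $\mathit{lt}(z_i,z_j)$ for all $i<j$;
- $\mathit{back}(z_0,z_i,x_{n-i})$ for $i\le n$;
- $q(z_{c_1},\dots,z_{c_d})$ for each configuration $(q,c_1,\dots,c_d)$ that $M$ reaches on input $n$.

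Every homomorphism from $\mathcal U_n$ into a model extends to $\mathcal U_n\cup\mathcal W_n$. Indeed, the first two rules provide images for the $z_i$, and the Datalog rules give the remaining atoms. If $M$ halts on $n$, the rule for $q_f$ then extends the homomorphism to $\mathcal U_{n+1}$.

Suppose $M$ is total. By induction, $\mathcal U=\bigcup_n\mathcal U_n$ maps into every model. It is itself a model. In it, all counter variables and all variables $z,z',z'',z_0$ can only be matched to $t$. The constant $t$ witnesses the first two rules, and $x_{i+1}$ witnesses the last rule at $x_i$. The bags $\{t,x_i,x_{i+1}\}$ show that $\mathcal U$ has treewidth two.

Otherwise, let $n$ be the least input on which $M$ does not halt. Then $\mathcal N=\mathcal U_n\cup\mathcal W_n$ maps into every model. It is a model too. The rules at $x_i$ for $i<n$ are satisfied as before. No atom links $t$ to any $z_i$, and on the $z_i$ the machine rules simulate exactly the run on $n$, which never reaches $q_f$.

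Let $\mathcal V$ be any finitely universal model, with a homomorphism $f:\mathcal N\to\mathcal V$. For a given $\ell$, let $\mathcal F$ consist of $\mathcal U_n$ and the $\mathit{at}$- and $\mathit{lt}$-atoms on $z_0,\dots,z_\ell$. Take a homomorphism $g:f(\mathcal F)\to\mathcal N$.

The map $gf$ fixes $a$, so it fixes the unique $\mathit{next}$-path up to $x_n$. As $\mathit{at}(t,x_n)\notin\mathcal N$, it maps $z_0,\dots,z_\ell$ into $\{z_i:i\ge0\}$, on which $\mathit{lt}$ is irreflexive. Hence $f(z_0),\dots,f(z_\ell)$ are distinct, and any two of them share an atom. Since $\ell$ is arbitrary, $\mathcal V$ has infinite treewidth.

The hardness claim follows because totality of counter machines is $\Pi^0_2$-complete. ∎

**Proof of Proposition 2.** Let $\mathcal C$ be the result of a complete derivation. Call a finite set $\mathcal F\subseteq\mathcal C$ *tight* if every homomorphism $\mathcal F\to\mathcal C$ is injective on terms. Every finite subset of $\mathcal C$ maps onto a tight set: choose an image in $\mathcal C$ with the fewest terms.

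Assume either side of the equivalence. Then every finite $\mathcal F\subseteq\mathcal C$ has homomorphisms $\mathcal F\to\mathcal S\to\mathcal C$ with $\mathcal S$ finite and of treewidth at most $k$. Under the first condition, $\mathcal S$ is the image of $\mathcal F$ in the given model. Under the second, we use that $\mathcal F$ lies in a derivable instance and that all derivable instances map into $\mathcal C$.

If $\mathcal F$ is tight, the map $\mathcal F\to\mathcal S$ is injective. So every tight set has treewidth at most $k$. We derive both sides from this.

A derivable instance maps into $\mathcal C$ and hence onto a tight set, which is a subset of a derivable instance. This gives the second condition.

For the first, start with a tight set $\mathcal F_0\supseteq\mathcal D$ that mentions all the finitely many constants of $\mathcal C$. Given $\mathcal F_i$, extend it to a finite subset of $\mathcal C$ containing a witness for every body match in $\mathcal F_i$. Map this set onto a tight set $\mathcal F_{i+1}$. The map is injective on $\mathcal F_i$, and it therefore sends its nulls to nulls.

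After renaming nulls, we obtain a chain $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ in which each body match in $\mathcal F_i$ is satisfied in $\mathcal F_{i+1}$. The union is a model whose finite subsets map into $\mathcal C$. It has treewidth at most $k$ by compactness. ∎

**Proof of Theorem 3.** Let $\mathcal U$ be the given model. Its constants are those of $\mathcal D$, by finite universality. Let $r$ be the maximal number of variables in a rule. Distances refer to the graph joining terms that share an atom.

For terms $x,y$ of an instance, possibly equal, let $\lambda(x,y)$ contain $p$ if $p(x,y)$ holds, and $p^-$ if $p(y,x)$ holds. For terms $x,x'$ of possibly different instances, we define relations $\preceq_d$.

- $x\preceq_0x'$ holds if every atom on $x$ alone also holds for $x'$, and $x'=x$ whenever $x$ is a constant.
- $x\preceq_{d+1}x'$ holds if $x\preceq_0x'$ and, for every $y$ with $\lambda(x,y)\ne\emptyset$, there is $y'$ with $\lambda(x,y)\subseteq\lambda(x',y')$ and $y\preceq_dy'$.

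Each $\preceq_d$ is a preorder with finitely many classes, and it is refined by $\preceq_{d+1}$. It depends only on the balls of radius $d$. Every homomorphism $f$ satisfies $x\preceq_df(x)$. We say that $y'$ *dominates* a child $y$ of $x$ if $\lambda(x,y)\subseteq\lambda(x,y')$ and $y\preceq_ry'$.

*Pruning.* Keep all constants and proceed downward. At each kept term $x$, keep an inclusion-minimal set of children such that every child of $x$ is dominated by a kept child or by a term that is not a child of $x$. A dominating non-child is $x$ itself, its parent, or a constant, so it is kept as well. Let $\mathcal V$ be the sub-instance induced on the kept terms. It has bounded degree, since domination has boundedly many classes.

By induction on $d\le r$, every kept term of $\mathcal U$ is $\preceq_d$ the same term of $\mathcal V$. In the induction step, a move to a dropped child is answered by a kept term dominating it. So $\preceq_r$ on kept terms is the same in $\mathcal U$ and $\mathcal V$. By minimality and transitivity:

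> $(*)$ In $\mathcal V$, a child is dominated only by itself.

The instance $\mathcal V$ is a model. Take a body match in $\mathcal V$ and a witness for it in $\mathcal U$. The rule is connected, so the witness lies in $\mathcal V$ and the first $r$ levels of the dropped subtrees. The root $y$ of such a subtree is dominated by a kept term $y'$, and $y\preceq_ry'$ also holds with $y'$ read in $\mathcal V$. Hence these levels map into $\mathcal V$ by a homomorphism that fixes $\mathcal V$, which gives a witness in $\mathcal V$. As a subset of $\mathcal U$, the model $\mathcal V$ is finitely universal.

*Exchanging subtrees.* The *type* of a null $x$ of $\mathcal V$ is the isomorphism class of its ball of radius $r+1$, with $x$ and its parent distinguished. There are finitely many types. We show that nulls $x,x'$ of equal type have isomorphic subtrees.

Form $\mathcal V'$ by replacing the subtree at $x$ with a copy of the subtree at $x'$. Outside the copy, each term has the same ball of radius $r+1$ as in $\mathcal V$, up to the isomorphism given by the type. Inside the copy, each term has the same ball as its original. Since the rules are connected, they can be checked within these balls, so $\mathcal V'$ is a model.

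Every finite subset of $\mathcal V$ maps into $\mathcal V'$. Each term of $\mathcal V$ is at finite distance from a constant, and $\mathcal V'$ has bounded degree, so each term has finitely many possible images. König's lemma gives a homomorphism $f:\mathcal V\to\mathcal V'$.

The map $f$ fixes the path from the constant above $x$ and sends $x$ to the root of the copy. To see this, suppose $f$ fixes a term $y$ on the path, and let $y_1$ be the next term on it. Under the isomorphism of the balls around $y$, the term $f(y_1)$ corresponds to a term of $\mathcal V$ that dominates $y_1$. By $(*)$, this term is $y_1$.

Symmetrically, we obtain a homomorphism $g$ from $\mathcal V$ into the instance in which the subtree at $x'$ is replaced by a copy of the subtree at $x$. It sends $x'$ to the root of that copy.

*Matching the subtrees.* We identify copies with their originals. Call $(y,y')$ *matched* if $f(y)=y'$, $g(y')=y$, and either $(y,y')=(x,x')$ or their parents are matched. Matched terms are $\preceq_r$-equivalent in $\mathcal V$. Their parents are also $\preceq_r$-equivalent, and the edges to the parents carry equal labels. For $(x,x')$ this follows from equality of types. For the other pairs it follows from $f$ and $g$.

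Let $(y,y')$ be matched, and let $y_1$ be a child of $y$. Then $f(y_1)$ corresponds to a term $z$ of $\mathcal V$ with
$$\lambda(y,y_1)\subseteq\lambda(y',z)\quad\text{and}\quad y_1\preceq_rz.$$
If $z$ were $y'$ or its parent, then $y_1$ would be dominated by $y$ or its parent, contrary to $(*)$. So $f(y_1)$ is a child of $y'$. Likewise $g(f(y_1))$ is a child of $y$. It dominates $y_1$, so it equals $y_1$.

By symmetry, $f$ and $g$ are inverse bijections between the children of $y$ and those of $y'$, and corresponding children are matched. By induction on depth, the matched pairs form an isomorphism between the two subtrees.

*Linear rules.* Take one new unary predicate for each isomorphism class of subtrees. Add a linear rule that produces, from this predicate, the atoms at the root, the children with their edges, and the predicates of their classes. Add one such predicate and rule for each constant. Let the database consist of these predicates at the constants and the atoms of $\mathcal V$ over constants. This linear KB has a universal model whose $\Sigma$-atoms form $\mathcal V$. It therefore entails the same BCQs over $\Sigma$ as $\mathcal K$. ∎
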